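# The evaluation complexity of bound constrained problems with a sparse Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization computes an $\epsilon$-critical point in $\mathcal O(\Delta\epsilon^{-3/2})$ evaluations, where the initial gap $\Delta$ often grows linearly with the number $n$ of variables. We show that sparsity changes this bound. Let $f$ have a Lipschitz Hessian on a box of fixed side, with a known sparsity graph of bounded degree and clique number at most $\omega$, where $\omega\ge2$. A randomized variant of cubic regularization reaches accuracy $\epsilon$ in the maximum norm after $\tilde{\mathcal O}(\epsilon^{-\omega/3})$ evaluations, with $n$ and $\Delta$ entering only through logarithms. For tridiagonal Hessians this gives $\tilde{\mathcal O}(\epsilon^{-2/3})$, and we also obtain $\tilde{\mathcal O}(\Delta^{2/3}\epsilon^{-4/3})$ in the Euclidean norm. For every $\omega\ge2$, we construct graphs on which no algorithm, even a randomized one, improves the exponent $\omega/3$ in the maximum norm. The bounds count evaluations only: the models are minimized globally.

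**Keywords:** Nonlinear optimization — sparse Hessian — cubic regularization — evaluation complexity — lower bounds

## Introduction

The problem studied here is

$$\min_{x\in X}f(x),\qquad X=[-R,R]^n, \tag{1}$$

where $f$ may be nonconvex and $\nabla^2f$ is Lipschitz continuous with constant $L$. The starting point satisfies $f(x^0)-\min_Xf\le\Delta$. An *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one point.

Adaptive regularization by cubics (ARC) needs $\mathcal O(\Delta\epsilon^{-3/2})$ evaluations to reach an $\epsilon$-critical point [5, 6, 12]. For general unconstrained problems, no algorithm does better [4]. Dussault [9] places ARC, his variant ARC$_q$ and the trust region (TR) method in one framework, in which every step solves

$$(\nabla^2f(x)+\lambda I)d=-\nabla f(x),\qquad\lambda\ge0. \tag{2}$$

He then develops an implementation aimed at large problems with a sparse Hessian.

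In that work, sparsity makes each iteration cheaper but plays no part in the bound on their number. Analyses that use partial separability also retain the exponent $3/2$ [7]. Moreover, when $f$ is a sum of $n$ comparable terms, $\Delta$ is of order $n$, so the bound grows linearly with the size of the problem. The lower bound of [4] does not say whether this is necessary, since it relies on a hidden rotation that destroys sparsity. We therefore ask whether cubic regularization is still optimal on the large sparse problems to which it is applied.

Let $G$ be a graph on $\{1,\dots,n\}$ such that $\partial_i\partial_jf\equiv0$ whenever $i\ne j$ are not adjacent. We assume that its degrees are at most $\nu$ and its cliques have at most $\omega$ vertices, with $\omega\ge2$. One may take $\omega=2$ for tridiagonal Hessians and for the five and seven point stencils, $\omega=3$ for pentadiagonal Hessians, and $\omega=4$ for the nine point stencil. The algorithm knows $G$, $L$, $R$ and $\Delta$. We write

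$$\kappa=\frac{LR^2}{\epsilon}.$$

Up to logarithmic factors, we prove the following.

- A randomized algorithm reaches accuracy $\epsilon$ in the maximum norm, together with a second order condition, in $\kappa^{\omega/3}$ evaluations. Both $n$ and $\Delta$ appear only in the logarithms, and the exponent is below $3/2$ for $\omega\le4$.
- With another parameter value, it reaches accuracy $\epsilon$ in the Euclidean norm in $(1+LR\Delta/\epsilon^2)^{\omega/3}$ evaluations. For $\omega=2$ the exponent is $4/3$.
- For suitable graphs of degree at most $\max(\omega,3)$, every algorithm needs $\min\{n,\Delta/(\epsilon R),\kappa^{\omega/3}\}$ evaluations in the maximum norm.

Thus $\omega/3$ is the exact exponent in the maximum norm, in the worst case over large problems and over patterns. In contrast, every method built on (2) needs order $\Delta\epsilon^{-3/2}$ steps already on a tridiagonal example.

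We write $\|\cdot\|$ for the Euclidean norm and $q_x(d)$ for the quadratic Taylor approximation of $f(x+d)$. Our algorithm replaces $q_x$ by a model $m_k$ assembled from small tables, one family for each clique. These tables can be filled in parallel, and the model satisfies

$$|m_k(x)-f(x)|\le\frac\sigma5\|x-x^k\|_3^3+\delta\qquad\forall x\in X, \tag{3}$$

with a weight $\sigma$ far smaller than $L$. The cubic terms of all past iterations are kept.

```
Tabulated_ARC(x^0, σ, δ, K)
  P ← 0
  for k = 0, …, K−1
    m_k ← Tabulate(x^k, σ, δ)                        {Lemma 2.3}
    P ← P + σ‖· − x^k‖₃³
    y ← a minimizer of m_k + P over X, to within δ in value
    if ( f(y) + P(y) ≤ f(x^k) + P(x^k) )
      then x^{k+1} ← y                               {Successful}
      else x^{k+1} ← x^k                             {Unsuccessful}
  Result ← a minimizer over x ∈ X of
           q_{x^K}(x − x^K) + (L/2)‖x − x^K‖³ + P(x)
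```

Algorithm 1: Cubic regularization with tabulated models.

The minimizations in Algorithm 1 are global. They require no evaluation, but we do not claim that they are cheap.

Several ingredients come from earlier work. The decomposition of a sparse function over cliques is due to Griewank and Toint [10]. Perturbing distant groups of variables simultaneously is classical in derivative estimation [8, 14] and pattern search [15]. Accumulating penalties is the mechanism of the Borwein–Preiss variational principle [2], and it is used algorithmically for convex problems in [1].

Vavasis [16] first used a grid to improve on local methods in fixed dimension. That line continues in [3, 11, 17] and, for a second order oracle on a box, in [18, 19]. Those improvements require the total number of variables to be small, whereas only the cliques are small here. Our lower bound encodes a pointer chasing problem, in the sense of [13], with each pointer split into additive shares.

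Section 1 defines the criticality measures and gives the slow example for (2). The model is built in section 2. Section 3 shows that each iteration halves a global optimality gap, and section 4 deduces the upper bounds. The lower bound occupies section 5. Unnamed constants, including those in $\mathcal O(\cdot)$, depend only on $\nu$ and $\omega$.

## 1. Approximate optimality conditions

For $x\in X$ and $p\in\{2,\infty\}$, define

$$\chi_p(x)=\min\{\|v\|_p:\ (\nabla f(x)+v)^t(x'-x)\ge0\ \ \forall x'\in X\}.$$

This is the residual of the first order conditions for (1). In particular, $\chi_\infty(x)\le\epsilon$ implies

$$\nabla f(x)^t(x-x')\le\epsilon\|x-x'\|_1\qquad\forall x'\in X. \tag{4}$$

The variables with $|x_i|<R$ are called *free*.

At interior points, $\chi_p(x)=\|\nabla f(x)\|_p$. The same identity holds on all of $X$ if

$$x_i\,\partial_if(x)\ge0\quad\text{whenever }|x_i|=R. \tag{5}$$

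Since the result of Algorithm 1 has value at most $f(x^0)$, our upper bounds also cover unconstrained problems that satisfy (5), or whose initial level set lies in the interior of $X$.

The next example is a confined version of the chain function of [4], without the rotation. Here and in section 5, $\psi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$.

**Proposition 1.1** *Suppose that $\kappa$ and $\sqrt L\Delta\epsilon^{-3/2}$ exceed an absolute constant. There is an instance of (1) with $x^0=0$, $n=\lfloor c\sqrt L\Delta\epsilon^{-3/2}\rfloor$ and a tridiagonal Hessian, satisfying (5), with the following property. If each new point is obtained from an earlier one by a step (2), then at least $n$ steps are needed to reach $\|\nabla f\|_\infty\le\epsilon$.*

*Proof.* Let $\zeta(t)=2\pi+4\arctan t$ and, with the convention $x_0=1$,

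$$\varphi(x)=\sum_{i=1}^n\Big(\tfrac12x_i^2-\psi(x_{i-1})\zeta(x_i)\Big).$$

Its Hessian is Lipschitz with an absolute constant $C$, and $\varphi(0)-\inf\varphi\le4\pi n$. Omitting the last term when $i=n$, we have

$$\partial_i\varphi(x)=x_i-\psi(x_{i-1})\zeta'(x_i)-\psi'(x_i)\zeta(x_{i+1}).$$

This has the sign of $x_i$ when $|x_i|\ge2$. If $x_n=0$, the first index with $x_i<1$ satisfies $\partial_i\varphi(x)\le x_i-\zeta'(x_i)\le-1$.

Suppose that $x_j=0$ for all $j\ge k$. For $j>k$, the function $\partial_j\varphi$ coincides near $x$ with the $j$th coordinate, so (2) gives $d_j=0$. The last coordinate therefore remains zero during the first $n-1$ steps. Now take $f(x)=2\epsilon h\,\varphi(x/h)$ with $h=\sqrt{2C\epsilon/L}$. ∎

The proposition covers TR, ARC and ARC$_q$ with exact Euclidean steps, whatever the rule for their parameter.

## 2. Preliminary results

Fix $x\in X$. For a set $B$ of indices, let $d_B$ be the vector that agrees with $d$ on $B$ and vanishes elsewhere. Put

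$$h_B(d_B)=f(x+d_B)-f(x),$$

viewed as a function of $|B|$ variables. Its Hessian is $L$-Lipschitz.

**Lemma 2.1** *(1) There are integers $c_B$, depending only on $G$, with $|c_B|\le2^\nu$ and*

$$f(x+d)=f(x)+\sum_{B\text{ nonempty clique}}c_B\,h_B(d_B)\qquad\text{whenever }x+d\in X.$$

*(2) Choose one feasible argument for each clique $B$. The gradients and Hessians of all the $h_B$ at these arguments can be obtained with $\mathcal O(1)$ evaluations.*

*Proof.* (1) By inclusion–exclusion,

$$f(x+d)-f(x)=\sum_{C\subseteq\{1,\dots,n\}}\ \sum_{B\subseteq C}(-1)^{|C\setminus B|}h_B(d_B).$$

If $C$ contains two nonadjacent indices $i,j$, the inner sum is a combination of mixed second differences in $x_i$ and $x_j$, so it vanishes. Only cliques $C$ remain, and each vertex belongs to at most $2^\nu$ of them.

(2) Each clique meets or is adjacent to $\mathcal O(1)$ others. Color the cliques with $\mathcal O(1)$ colors so that cliques of one color are disjoint and nonadjacent. For each color, apply all the chosen displacements at once and evaluate. For $i\in B$, the function $\partial_if$ depends only on $x_i$ and its neighbors, so the other displacements affect neither it nor its derivatives. ∎

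This does not give the values of the $h_B$, because an evaluation reveals only their sum. Integrating Taylor approximations of the gradient along a line of a grid with spacing $1/M$ would leave an error of order $M^{-2}$. Random sampling gives order $M^{-3}$.

**Lemma 2.2** *Let $Q\subset\mathbb R^s$, $1\le s\le\omega$, be a box with sides between $r$ and $2r$. Let $h$ have an $L$-Lipschitz Hessian on $Q$ and mean value $\bar h$. Let $M\ge2$ be an integer and $0<\beta\le\frac12$. From $\nabla h$ and $\nabla^2h$ at*

$$\mathcal O\big(M^\omega\log M\,\log(M/\beta)\big)$$

*points of $Q$, chosen independently of $h$, one can construct a function $\tilde h$ such that, with probability at least $1-\beta$,*

$$\sup_Q|\tilde h-(h-\bar h)|\le CL(r/M)^3.$$

*Proof.* By scaling, assume $r=L=1$. Divide $Q$ into $M^s$ congruent cells and evaluate the derivatives at their centers. On each cell, let $g$ be the linear Taylor approximation of $\nabla h$ at the center. Then $\|\nabla h-g\|\le CM^{-2}$ on $Q$.

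Fix a center $c$. Average the identity

$$h(c)-h(y)=\int_0^1\nabla h(c+t(y-c))^t(c-y)\,dt$$

over $y\in Q$ and substitute $z=c+t(y-c)$. This gives

$$h(c)-\bar h=\int_Qk_c(z)^t\nabla h(z)\,dz,\qquad k_c(z)=\frac{c-z}{|Q|}\int_0^1t^{-s-1}\,\mathbf 1\Big[c+\frac{z-c}t\in Q\Big]dt.$$

The indicator vanishes for $t<\|z-c\|/\operatorname{diam}Q$, so $\|k_c(z)\|\le C\|z-c\|^{1-s}$.

The integral of $k_c^tg$ is known. The integral of $k_c^t(\nabla h-g)$ over $\|z-c\|<1/M$ is $\mathcal O(M^{-3})$, and we drop it. What remains is the expectation of

$$Z=|Q|\,k_c(z)^t(\nabla h(z)-g(z))\,\mathbf 1[\|z-c\|\ge1/M]$$

for $z$ uniform in $Q$. Since $s\le\omega$ and $\omega\ge2$,

$$|Z|\le CM^{\omega-3},\qquad \mathbb EZ^2\le CM^{-4}\int_{1/M}^{\operatorname{diam}Q}t^{1-s}dt\le CM^{\omega-6}\log M.$$

By Bernstein's inequality, the mean of $N$ independent samples differs from $\mathbb EZ$ by more than $M^{-3}$ with probability at most $2\exp(-cN/(M^\omega\log M))$.

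Use the same $N=\mathcal O(M^\omega\log M\log(M/\beta))$ samples for all the centers. By a union bound, every $h(c)-\bar h$ is then known to within $\mathcal O(M^{-3})$, with probability at least $1-\beta$. On each cell, let $\tilde h$ be the quadratic Taylor polynomial at the center, with this estimate as its constant term. ∎

**Lemma 2.3** (Tabulation) *Let $\sigma,\delta>0$ and $0<\beta\le\frac12$. A model satisfying (3) with probability at least $1-\beta$ can be built with*

$$\mathcal O\big(I\,M^\omega\log M\,\log(nIM/\beta)\big)$$

*evaluations in $X$, where $M=\mathcal O(1+(L/\sigma)^{1/3})$ and $I=\mathcal O(\log(2+nLR^3/\delta))$.*

*Proof.* Take $x=x^k$ and $r_j=2^{1-j}R$ for $0\le j\le I$. For each clique $B$ and each $j$, the box

$$Q_{B,j}=\{d_B:\ \|d_B\|_\infty\le r_j,\ x+d_B\in X\}$$

contains $0$ and has sides between $r_j$ and $2r_j$. Apply Lemma 2.2 to $h_B$ on each of these boxes, with failure probability $\beta/(2^\nu n(I+1))$, and call the result $\tilde h_{B,j}$. By Lemma 2.1(2), all cliques are handled at the cost of $\mathcal O(1)$ of them.

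Given $d$, let $r_j$ be the smallest radius that is at least $\|d_B\|_\infty$. Then $r_j^3\le8\|d_B\|_3^3+r_I^3$. Define $m_k(x+d)$ by replacing $h_B(d_B)$ with $\tilde h_{B,j}(d_B)-\tilde h_{B,j}(0)$ in Lemma 2.1(1). Each variable belongs to $\mathcal O(1)$ cliques, so

$$|m_k(x+d)-f(x+d)|\le C_1LM^{-3}\big(\|d\|_3^3+nr_I^3\big).$$

Choose the least $M\ge2$ with $C_1LM^{-3}\le\sigma/5$ and the least $I\ge1$ with $C_1Lnr_I^3\le\delta$. ∎

Suppose that $f$ is given as a sum of element functions supported on cliques, and that an evaluation also returns each element's value. The values of the $h_B$ can then be read directly, and the algorithm becomes deterministic.

## 3. Global convergence

Write

$$P_k(x)=\sigma\sum_{l<k}\|x-x^l\|_3^3,\qquad F_k=f+P_k,\qquad\Delta_k=F_k(x^k)-\min_XF_k.$$

Thus $\Delta_0\le\Delta$. Although $F_k$ is nonconvex, its global gap decreases geometrically.

**Theorem 3.1** *If the model $m_k$ satisfies (3), then $\Delta_{k+1}\le\frac12\Delta_k+4\delta$.*

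*Proof.* Put $p(x)=\sigma\|x-x^k\|_3^3$, so that $F_{k+1}=F_k+p$. By (3) and the choice of $y$,

$$F_{k+1}(y)\le F_{k+1}(x)+\tfrac15p(y)+\tfrac15p(x)+3\delta\qquad\forall x\in X. \tag{6}$$

Taking $x=x^k$ gives

$$\tfrac45p(y)\le F_k(x^k)-F_k(y)+3\delta\le\Delta_k+3\delta.$$

Next, let $x^*$ minimize $F_{k+1}$ on $X$. Since $F_{k+1}(x^*)\le F_k(x^k)$, we have $p(x^*)\le\Delta_k$. The acceptance test ensures $F_{k+1}(x^{k+1})\le F_{k+1}(y)$. Taking $x=x^*$ in (6) therefore yields

$$\Delta_{k+1}\le\tfrac14(\Delta_k+3\delta)+\tfrac15\Delta_k+3\delta\le\tfrac12\Delta_k+4\delta.$$

∎

After logarithmically many iterations, $x^k$ nearly minimizes $F_k$. As only a few penalties have been added, this makes the result nearly critical for $f$.

**Corollary 3.2** *Suppose that all the models satisfy (3) and that $2^{-K}\Delta\le\delta$. Let $\theta=3(\delta/L)^{1/3}$. The result $\hat x$ of Algorithm 1 satisfies $f(\hat x)\le f(x^0)$ and*

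$$\chi_\infty(\hat x)\le12K\sigma R^2+2L\theta^2,\qquad\chi_2(\hat x)\le3\sqrt{2K\sigma R\Delta}+2L\theta^2.$$

*On the free variables, $\nabla^2f(\hat x)\succeq-(12K\sigma R+4L\theta)I$.*

*Proof.* Theorem 3.1 gives $\Delta_K\le9\delta$, and the acceptance test gives $F_K(x^K)\le f(x^0)$. Let $d=\hat x-x^K$. The Taylor remainder is at most $\frac L6\|d\|^3$, so

$$F_K(\hat x)\le F_K(x^K)-\tfrac L3\|d\|^3.$$

It follows that $\|d\|\le\theta$, $f(\hat x)\le f(x^0)$ and $P_K(\hat x)\le\Delta$.

The gradient of the last model at $\hat x$ is $\nabla f(\hat x)+v$, where

$$v=\nabla P_K(\hat x)+\tfrac{3L}2\|d\|d+\big(\nabla q_{x^K}(d)-\nabla f(\hat x)\big).$$

The last term has norm at most $\frac L2\|d\|^2$. First order optimality thus gives

$$\chi_p(\hat x)\le\|\nabla P_K(\hat x)\|_p+2L\theta^2.$$

Every component of $\hat x-x^l$ is at most $2R$ in absolute value. Hence $\|\nabla P_K(\hat x)\|_\infty\le12K\sigma R^2$ and, by Cauchy–Schwarz,

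$$\|\nabla P_K(\hat x)\|\le3\sigma\sqrt{2R}\sum_{l<K}\|\hat x-x^l\|_3^{3/2}\le3\sqrt{2K\sigma R\,P_K(\hat x)}.$$

Finally, the Hessian of the last model is positive semidefinite on the free variables. It differs from $\nabla^2f(\hat x)$ by three terms: the Hessian of $P_K$, the Hessian of $\frac L2\|d\|^3$, and $\nabla^2f(x^K)-\nabla^2f(\hat x)$. Their norms are at most $12K\sigma R$, $3L\theta$ and $L\theta$. ∎

## 4. Complexity bounds

Assume $\kappa\ge2$ and $0<\beta\le\frac12$. Set

$$\theta=\frac\epsilon{8LR},\qquad\delta=\frac{L\theta^3}{27},\qquad K=\Big\lceil\log_2\Big(2+\frac\Delta\delta\Big)\Big\rceil,\qquad\ell=\log\Big(\frac{n\kappa}\beta\Big(1+\frac\Delta{\epsilon R}\Big)\Big).$$

Each model is built with failure probability $\beta/K$.

**Theorem 4.1** (Complexity bound for sparse problems) *Let $G$ have degree at most $\nu$ and clique number at most $\omega$, with $\omega\ge2$.*

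*(1) With $\sigma=\epsilon/(24KR^2)$, Algorithm 1 uses*

$$\mathcal O\big(\ell^{4+\omega/3}\kappa^{\omega/3}\big)$$

*evaluations. With probability at least $1-\beta$, its result satisfies $\chi_\infty(\hat x)\le\epsilon$, and $\nabla^2f(\hat x)\succeq-(\epsilon/R)I$ on the free variables.*

*(2) With $\sigma=\epsilon^2/(72KR\Delta)$, it uses*

$$\mathcal O\Big(\ell^{4+\omega/3}\big(1+LR\Delta/\epsilon^2\big)^{\omega/3}\Big)$$

*evaluations. With probability at least $1-\beta$, its result satisfies $\chi_2(\hat x)\le\epsilon$.*

*Proof.* Each model uses fresh samples, so all of them satisfy (3) with probability at least $1-\beta$. We have $2L\theta^2=\epsilon/(32\kappa)\le\epsilon/2$ and $4L\theta=\epsilon/(2R)$. Substituting either value of $\sigma$ in Corollary 3.2 gives the stated accuracy.

Next, $LR^3/\delta=27(8\kappa)^3$ and $\Delta/\delta=\mathcal O(\kappa^2\Delta/(\epsilon R))$. The ratio $L/\sigma$ equals $24K\kappa$ in case (1) and $72K\kappa\Delta/(\epsilon R)$ in case (2). Therefore $K$, $I$, $\log M$ and $\log(nIMK/\beta)$ are all $\mathcal O(\ell)$.

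Apart from the tabulation, each iteration uses $\mathcal O(1)$ evaluations. By Lemma 2.3, the total is $\mathcal O(\ell^4M^\omega)$, with $M=\mathcal O(1+(L/\sigma)^{1/3})$. ∎

For fixed $L$, $R$ and $\Delta$, the instance of Proposition 1.1 is thus solved in $\tilde{\mathcal O}(\epsilon^{-2/3})$ evaluations in the maximum norm and $\tilde{\mathcal O}(\epsilon^{-4/3})$ in the Euclidean norm. Methods built on (2) need order $\epsilon^{-3/2}$ in both norms.

## 5. A matching lower bound

The algorithms considered in this section may be randomized and may evaluate $f$ anywhere in $\mathbb R^n$. Their output is counted as an evaluation point.

**Theorem 5.1** (Lower bound) *For each $\omega\ge2$ there are constants $c,\kappa_0>0$ with the following property. Let $n,L,R,\Delta,\epsilon$ satisfy $\kappa\ge\kappa_0$, and put*

$$T=\left\lfloor\frac{c\,\min\{n,\ \Delta/(\epsilon R),\ \kappa^{\omega/3}\}}{(\log\kappa)^{4\omega+2}}\right\rfloor.$$

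*There is a graph $G$ on $n$ vertices, with clique number at most $\omega$ and degree at most $\max(\omega,3)$, such that every algorithm fails on some instance of (1) with pattern $G$ and $x^0=0$, in the following sense. With probability at least $3/4$, none of its first $T$ evaluation points is a point of $X$ with $\chi_\infty\le\epsilon$.*

We hide a small well in each of many $\omega$-dimensional tables, and arrange the tables in layers. The position of a well is a sum of shares, one stored in each well of the preceding layer. Every critical point occupies all the wells. An algorithm must then either search a substantial part of the tables or pass through the layers one at a time.

We may assume $T\ge1$. We first work in convenient units and rescale at the end.

### 5.1 *A function with hidden wells*

For a large integer $m$, set

$$M=2^m,\qquad J=2\omega m,\qquad D=\omega Jm.$$

There are layers $0,\dots,T$, each containing $J$ *nodes*. Every node $u$ has $D$ incoming *links*, indexed by triples

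$$(i,j,k)\in\{1,\dots,\omega\}\times\{1,\dots,J\}\times\{0,\dots,m-1\}.$$

Such a link $l$ feeds coordinate $i$ of $u$ and has weight $w_l=2^k$. Its *source* is the $j$th node of the preceding layer; links into layer $0$ have no source. Each node is therefore the source of at most $D$ links.

Each link carries two real variables $e_l,s_l$ and a bit $b_l$. The bit is zero if the link has no source, and the other bits are independent and uniform. Define $y_u,a_u\in\mathbb R^\omega$ by

$$y_{u,i}=\sum_{l\text{ feeds }(u,i)}s_l,\qquad a_{u,i}=\sum_{l\text{ feeds }(u,i)}b_lw_l.$$

We call $a_u$ the *address* of $u$. Its coordinates are integers between $0$ and $JM$.

Let $\gamma(t)=\sqrt{1+t^2}/M$ and $S=4(1+\|\psi'\|_\infty)$. Fix a smooth function $V_0$ on $\mathbb R^\omega$ that equals $z_1$ on the unit ball and vanishes outside the ball of radius $2$. Put

$$C_0=\sup\|\nabla V_0\|,\qquad\rho=C_0+2,\qquad V(z)=-S\rho\,V_0(z/\rho).$$

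Fix also a smooth nondecreasing function $W_0$ that is constant near $0$, has $W_0'\ge1$ on $[1,3\rho]$, and vanishes on $[4\rho,\infty)$. Put $W(z)=DSC_0W_0(\|z\|)$.

With $\xi=(e,s)$ and $\mathbf v=(1,0,\dots,0)$, define

$$\begin{aligned}\Phi(\xi)={}&\sum_l\Big[\tfrac S2e_l^2+(1-\psi(e_l))\gamma(s_l)+\psi(e_l)\gamma(s_l-w_l)\Big]\\&+\sum_u\Big[W(y_u-a_u)+\sum_{l\text{ with source }u}b_l\,V(y_u+e_l\mathbf v-a_u)\Big].\end{aligned} \tag{7}$$

The first line does not depend on the bits. Each term of (7) is a function of at most $\omega$ linear forms, namely $(e_l,s_l)$, $y_u$ or $y_u+e_l\mathbf v$. Since $|\gamma(s_l-w_l)-\gamma(s_l)|\le1$, the third derivatives of each term with respect to these forms are $\mathcal O(D)$.

### 5.2 *A sparse form and its critical points*

We compute the linear forms with additional variables, using two operations.

- A *copy* of a variable $x_b$ is a new variable $x_a$, with residual $x_a-x_b$.
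- An *adder* with inputs $x_b,x_c$ has two new variables $x_a,x_{a'}$, with residuals $x_a-x_b-x_c$ and $x_{a'}-x_b+x_c$.

The variable $x_{a'}$ is not used further. It serves to cancel the product $x_bx_c$ in the sum of squared residuals.

Accumulate each $y_{u,i}$ with adders, and use one more adder for each form $y_{u,1}+e_l$. Distribute every variable of $\xi$, and every sum, through a tree of copies. Choose these trees with degree at most $3$, with a root of degree $1$, and with leaves at distance at least $2$ from the root. Each leaf is used exactly once, as an input of an adder or as an argument of a term of (7). This takes $\mathcal O(D)$ variables per node.

Let $x$ collect all the variables and $Ex$ all the residuals. Then $\ker E=\{A\xi\}$ for a matrix $A$ with entries in $\{0,\pm1\}$ and $\mathcal O(D)$ nonzero entries per column. In particular,

$$\|A\xi\|_1\le C_2D\|\xi\|_1.$$

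Let $\Psi(x)$ be the sum (7) with every term evaluated at its own leaves, so that $\Psi(A\xi)=\Phi(\xi)$. The hard instance is

$$f(x)=\Psi(x)+\tfrac\Lambda2\|Ex\|^2,\qquad X=[-R_0,R_0]^{n_0},\qquad R_0=DM,$$

where $n_0=\mathcal O(TJD)$ and $\Lambda$ will be chosen large.

Its graph consists of the trees and of pairwise disjoint *blocks*: a cycle of length $4$ for each adder, and a clique of size at most $\omega$ for each term. We include these cliques even when $b_l=0$, so the graph does not depend on the bits. Every tree edge has an endpoint outside all blocks, and no block contains two vertices of the same tree. Hence all triangles lie within the cliques of the terms. The clique number is at most $\omega$ and the degree is at most $\max(\omega,3)$.

The terms of $\Psi$ act on disjoint variables, so $\nabla^2f$ has a Lipschitz constant $L_0=\mathcal O(D)$. The terms in the first line of (7) are nonnegative, while $|V|=\mathcal O(1)$ and $|W|=\mathcal O(D)$. Therefore

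$$f(0)-\inf f=\mathcal O(TJD). \tag{8}$$

Neither bound depends on $\Lambda$. Finally, put

$$\tau=\frac1{4D^2M},\qquad\epsilon_0=\frac\tau{C_2D}.$$

**Lemma 5.2** *Suppose that $A\xi\in X$ and*

$$\nabla\Phi(\xi)^t(\xi-\xi')\le\tau\|\xi-\xi'\|_1\qquad\text{whenever }A\xi'\in X. \tag{9}$$

*Then $\|y_u-a_u\|<1$ for every node $u$.*

*Proof.* We apply (9) with three choices of $\xi'$.

(a) *Every link satisfies $|e_l|\le C_0+\frac14$.* Replace $e_l$ by $0$. This is feasible, because the affected coordinates of $A\xi$ become $0$ or $y_{u,1}$, and $y_{u,1}$ is itself a coordinate of $A\xi$. With $u$ the source of $l$, we have

$$\partial_{e_l}\Phi=Se_l+\psi'(e_l)\big(\gamma(s_l-w_l)-\gamma(s_l)\big)+b_l\,\partial_1V(y_u+e_l\mathbf v-a_u). \tag{10}$$

Thus (9) gives $S|e_l|\le\tau+\|\psi'\|_\infty+SC_0$, which proves the claim. If $l$ has no source, the last term of (10) is absent. Then $|e_l|\le\frac14$ and $\psi(e_l)=0=b_l$.

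(b) *If $\|y_u-a_u\|<1$, every link with source $u$ satisfies $\psi(e_l)=b_l$.* By (a), the argument of $V$ in (10) has norm less than $\rho$, so $\partial_1V=-S$ there. Replacing $e_l$ by $b_l$ is feasible, since $JM+2\le R_0$. Hence $S|e_l-b_l|\le\tau+\|\psi'\|_\infty$, and $|e_l-b_l|\le\frac14$.

(c) *If $\psi(e_l)=b_l$ for all links into $u$, then $\|y_u-a_u\|<1$.* For these $D$ links put $t_l=s_l-b_lw_l$, and let $z=y_u-a_u$. Replace each such $s_l$ by $b_lw_l$. By (a), the affected coordinates become at most $JM+\rho\le R_0$ in absolute value, so this is feasible. Inequality (9) reads

$$\sum_lt_l\gamma'(t_l)+z^t\Big(\nabla W(z)+\sum_{l'\text{ with source }u}b_{l'}\nabla V(z+e_{l'}\mathbf v)\Big)\le\tau\|t\|_1.$$

Suppose that $\|z\|\ge1$. We claim that the second term is nonnegative. If $\|z\|\le3\rho$, the radial derivative of $W$ is at least $DSC_0$, which bounds the norm of the sum of the $\nabla V$ terms. If $\|z\|>3\rho$, those terms vanish by (a), and $W$ is radially nondecreasing.

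All the products $t_l\gamma'(t_l)$ are nonnegative. Keeping the largest one, we get $\gamma'(\|t\|_\infty)\le\tau D$. But $\|t\|_1\ge\|z\|\ge1$, so

$$\gamma'(\|t\|_\infty)\ge\gamma'(1/D)\ge\frac1{2DM}>\tau D,$$

a contradiction.

Statements (a) and (c) settle layer $0$. Statements (b) and (c) pass from each layer to the next. ∎

Say that a point $x$ *hits* the node $u$ if the vector of leaves of its $W$ term, or of one of its $V$ terms, is within distance $4\rho$ of $a_u$. If $x$ does not hit $u$, all these terms vanish in a neighborhood of $x$.

**Lemma 5.3** *There is a value of $\Lambda$, independent of the bits, for which every $x\in X$ with $\chi_\infty(x)\le\epsilon_0$ hits all the nodes.*

*Proof.* Suppose not. There are finitely many nodes and choices of bits, and $X$ is compact. We can thus fix a node $u$ and the bits, and find $\Lambda_j\to\infty$ and points $x^{(j)}\to\bar x$ that satisfy $\chi_\infty\le\epsilon_0$ for $\Lambda=\Lambda_j$ but do not hit $u$.

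For $x'\in X\cap\ker E$, inequality (4) gives

$$\nabla\Psi(x^{(j)})^t(x^{(j)}-x')+\Lambda_j\|Ex^{(j)}\|^2\le\epsilon_0\|x^{(j)}-x'\|_1.$$

Taking $x'=0$ shows that $Ex^{(j)}\to0$, so $\bar x=A\xi$ for some $\xi$. Dropping the nonnegative second term and passing to the limit gives (9). By Lemma 5.2, $\|y_u-a_u\|<1$. Hence $x^{(j)}$ hits $u$ for large $j$, a contradiction. ∎

We fix this value of $\Lambda$.

### 5.3 *Counting evaluations*

**Lemma 5.4** *There is a constant $C_3$ such that, if $T\le M^\omega/(2C_3D)$ and $m$ is large, the first $T$ evaluations of any algorithm hit all the nodes with probability at most $1/4$.*

*Proof.* Condition on the random choices of the algorithm. Fix a layer $j\ge1$ and a node $u_0$ of layer $j-1$. Let $\mathcal E(j,u_0)$ be the event that, for some $t\le T$,

- every node of layer $j$ is hit by one of the first $t$ evaluations, and
- $u_0$ is hit by none of the first $t-1$ evaluations.

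Fix all the bits except the $D$ bits with source $u_0$. All addresses outside layer $j$ are then fixed. The $2^D=M^{\omega J}$ values of the remaining bits give distinct lists of addresses for layer $j$.

When $\mathcal E(j,u_0)$ occurs, record three items for each node $u$ of layer $j$: the first evaluation that hits it, a term through which it is hit, and the position of $a_u$ among the $\mathcal O(1)$ integer points within distance $4\rho$ of the leaves of that term. There are at most $(C_3DT)^J$ possible records.

A record determines the addresses of layer $j$, as one sees by replaying the algorithm. The terms of $u_0$ contribute nothing to the first $t-1$ answers. The terms of a node $u$ of layer $j$ contribute nothing before it is hit, and at that moment the record supplies $a_u$. All the other data are fixed. It follows that

$$\mathbb P(\mathcal E(j,u_0))\le(C_3DT/M^\omega)^J\le2^{-J}.$$

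There are $TJ$ such events. Their union has probability at most $M^\omega J2^{-J}=J2^{-\omega m}$, which is at most $1/4$ for large $m$.

Suppose that none of them occurs and that all the nodes are hit within $T$ evaluations. Let $t_j$ be the time at which layer $j$ has been completely hit. Then $t_0\ge1$ and $t_j\ge t_{j-1}+1$ for every $j\ge1$. This gives $t_T\ge T+1$, which is impossible. ∎

*Proof of Theorem 5.1.* The construction satisfies

$$L_0R_0^2/\epsilon_0\le C_4D^6M^3.$$

Choose the largest $m$ for which the right-hand side is at most $\kappa$. It is as large as required if $\kappa_0$ is large. Moreover,

$$J=\mathcal O(\log\kappa),\qquad D=\mathcal O(\log^2\kappa),\qquad\frac{M^\omega}D\ge\frac{c'\kappa^{\omega/3}}{(\log\kappa)^{4\omega+2}}.$$

Rescale the variables and the function so that $R_0$ becomes $R$ and $\epsilon_0$ becomes $\epsilon$. The ratio $L_0R_0^2/\epsilon_0$ is invariant, so the new Lipschitz constant is at most $L$. Since $\epsilon_0R_0=1/(4C_2D^2)$, the gap (8) becomes $\mathcal O(TJD^3\epsilon R)$.

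For a small enough $c$, the definition of $T$ now ensures that this gap is at most $\Delta$, that $n_0\le n$, and that Lemma 5.4 applies. Add $n-n_0$ variables on which $f$ does not depend.

By Lemmas 5.3 and 5.4, the algorithm evaluates a point with $\chi_\infty\le\epsilon$ within $T$ evaluations with probability at most $1/4$, on average over the bits. The same bound therefore holds for at least one choice of the bits. ∎

The proof uses only that the terms of a node vanish near any point that does not hit it. It therefore remains valid if an evaluation returns the value of each term, or derivatives of any order.

## Conclusion

For problems on a box whose Hessian has a known pattern of bounded degree, the worst case number of evaluations is governed by the clique number. When $n$ and $\Delta/(\epsilon R)$ are at least $\kappa^{\omega/3}$ and at most polynomial in $\kappa$, Theorems 4.1 and 5.1 show that this number is $\kappa^{\omega/3}$ in the maximum norm, up to logarithmic factors, in the worst case over patterns. This is the size of the grid needed to approximate a single function of $\omega$ variables to within $\epsilon R$. The linear dependence on $\Delta$ in the bound for ARC can thus be reduced to a polylogarithmic one, and for $\omega\le4$ the exponent $3/2$ can be lowered at the same time.

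Three questions remain. The lower bound uses a specially built pattern, so the exponent $2/3$ may not be the best one for tridiagonal Hessians. We have no matching lower bound for the Euclidean norm. Finally, Algorithm 1 relies on global minimization of its models. Theorem 3.1 holds unchanged when $X$ is replaced by a product grid containing $x^0$, and for a banded pattern the minimization over such a grid is a dynamic program. For general patterns, we do not know whether the exponent $\omega/3$ can be reached in polynomial time.
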